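\documentclass[10pt]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pf}{\par\noindent{\em Proof: }}
\newcommand{\qed}{\hfill $\Box$ \vskip 2ex}

\title{Gossip with a Quantum Coin:\\ Tight Swap Counts in Fixed Local Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much is gained when a quantum coin selects the swaps of a quantum gossip algorithm. Only swap steps are counted: the coin is a global register of any size, and operations on it are free. For $m$ subsystems of fixed dimension on any connected graph, we prove that the optimal number of steps for exact symmetrization is, within constant factors, the transport cost of the worst bisection of the graph. For random schedules independent of the network state, it is of order $m$ times the mean distance. The advantage is $O(\log m)$ on every graph. This order is attained on bounded-degree expanders, where every permutation of $m$ qubits can be performed exactly with $O(m)$ coin-controlled swaps. The lower bounds already hold for constant-accuracy averaging of one local observable.
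\end{abstract}


\section{Introduction}\label{sec:intro}

Gossip algorithms compute a global average through a sequence of pairwise exchanges \cite{Boyd}. Mazzarella, Sarlette and Ticozzi \cite{MST} carried them over to quantum networks: random swaps of neighboring subsystems drive every state to its average over all permutations, and conserve every permutation-invariant observable. In their algorithm the swaps are selected classically. They suggest using an auxiliary quantum system, a \emph{coin}, for the selection, and they close by asking what advantage a fully quantum implementation could have.

We answer this question for the number of swaps. We allow the coin to be arbitrarily large, to stay coherent throughout, and to undergo arbitrary unitaries at no cost. It touches the network only by controlling which edge is swapped. Let $G$ be a connected graph with $m$ nodes and distance $d$, and put
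\begin{align}
L(G)&=\frac1m\sum_{u,v}d(u,v),\label{eq:L}\\
W(G)&=\max_{f}\,\min_{c\in\mathbb{R}}\,\sum_u|f(u)-c|,\label{eq:W}
\end{align}
where $f$ ranges over the real $1$-Lipschitz functions on the nodes. For subsystems of fixed dimension, we show that the optimal number of steps is $\Theta(L)$ with a classical coin and $\Theta(W)$ with a quantum coin. The ratio is bounded on grids of fixed dimension and on planar graphs. It is of order $\sqrt{\log m}$ on hypercubes and $\log m$ on bounded-degree expanders, and no graph gives a larger order. Most of the work goes into the upper bound $O(W)$. Its proof establishes that a protocol exists, and does not make the coin unitaries efficient.

Quantitative work on quantum gossip has concentrated on classical selection. The rate of random gossip was optimized in \cite{Jaf}, through its relation to the spectral gap theorem of \cite{CLR}. Deterministic schedules with swap probability $1/2$ cannot symmetrize three or more qubits in finite time \cite{Shi}, whereas tuned probabilities do so in $\binom m2$ steps on a path \cite{AH}. For the mixing of a single walker, Apers, Sarlette and Ticozzi \cite{AST} proved that a classical coin with memory can match a quantum walk that keeps the target distribution invariant. Our classical coins have unlimited memory, so the analogous statement fails for gossip. Quantum advantages for permuting qubits are also studied in \cite{Bapat,Dev}, where the cost is depth or time and the operations are general local gates, Hamiltonians or teleportation.

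The closest methods come from query complexity and quantum transport. Belovs and Yolcu \cite{BY,Yolcu} characterize the cost of converting one given state into another by a semidefinite program. For swaps, that program is a Wasserstein-type distance, dual to the commutator seminorm of Araiza, Chen, Junge and Wu \cite{ACJW}; see also \cite{DMTL}. The general upper bounds in \cite{ACJW} by circuit length and by mixing time describe classical protocols, so they cannot go below order $L$. Our contribution is to show that the diameter for this distance is of order $W$ on every graph, even for entangled states.

Section \ref{sec:model} defines the two kinds of protocol, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} obtains the matching quantum protocol and ends with examples. Open questions are collected in Section \ref{sec:concl}. The Appendix contains the standard facts that we use and two postponed proofs.


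\section{Gossip Protocols and Their Cost}\label{sec:model}

Throughout, $G=(V,E)$ is connected and $m=|V|\ge2$. Each node carries a copy of $\Hi=\mathbb{C}^n$ with $n\ge2$. The unitary $U_\pi$ permutes the factors of $\Hi^{\otimes m}$ according to $\pi$, and $U_e$ is the swap on the edge $e$. We set $U_0=I$ and $E_0=E\cup\{0\}$. The linear span of the $U_\pi$ is a $*$-algebra, denoted by $\Alg$. For $S\subseteq V$ let
\[\Ei_S(\rho)=\frac1{|S|!}\sum_{\pi\in\mathrm{Sym}(S)}U_\pi\rho U_\pi^\dag .\]
The gossip algorithm converges to $\Ei_V$ \cite[Theorem 2]{MST}. We write $\log$ for the logarithm in base two.

\subsection{Classical and Quantum Coins}

\begin{defin}[Classical coin]
A $T$-step classical-coin protocol draws $(e_1,\dots,e_T)\in E_0^T$ from an arbitrary joint distribution, independently of the network state, and applies $U_{e_T}\cdots U_{e_1}$.
\end{defin}

This covers the cyclic, random and synchronous gossip iterations of \cite{MST}, with any time-varying swap probabilities.

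\begin{defin}[Quantum coin]
A coin is a space $\mathbb{C}^{E_0}\otimes\mathcal{K}$, with $\mathcal K$ of any finite dimension. One step is the unitary
\[\mathcal O=\sum_{e\in E_0}U_e\otimes\ket e\bra e\otimes I_{\mathcal K}.\]
A $T$-step circuit is a product $Z=\Lambda_T\mathcal O\Lambda_{T-1}\cdots\mathcal O\Lambda_0$, where the unitaries $\Lambda_j$ act on the coin alone. A quantum-coin protocol prepares the coin in a fixed state $\ket\xi$, applies $Z$ and discards the coin.
\end{defin}

The Kraus operators of such a protocol lie in $\Alg$. Hence it conserves all permutation-invariant observables, as gossip does. A quantum coin can imitate a classical one by storing the whole schedule in $\mathcal K$. It can also acquire information about the network through interference, as in a swap test.

\subsection{Consensus Goals}

Let $T_c(G,n)$ and $T_q(G,n)$ be the least numbers of steps in which a classical-coin and a quantum-coin protocol, respectively, implement $\Ei_V$ exactly. Our lower bounds need only a weak form of average $\sigma$-expectation consensus, the lowest level in the hierarchy of \cite{MST}. Fix orthonormal vectors $\ket0,\ket1\in\Hi$, and let $\sigma^{(u)}$ be the projector $\ket1\bra1$ at node $u$.

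\begin{defin}[Coarse consensus]
A channel $\Ei$ achieves coarse consensus if, for all $x\in\{0,1\}^V$ and $u\in V$,
\[\Big|\trace\big[\sigma^{(u)}\Ei(\ket x\bra x)\big]-\frac1m\sum_vx_v\Big|\le\frac1{12}.\]
\end{defin}

The channel $\Ei_V$ satisfies this condition with no error.

We record three elementary facts. First, the minimum in \eqref{eq:W} is attained at any median of $f$, and $W\ge1$. Second, a transposition $(u,v)$ is a product of $2d(u,v)-1$ edge swaps. Third, if $A,B\subseteq V$ are disjoint and of equal size, Kantorovich duality gives
\begin{equation}\label{eq:match}
\min_{\phi}\sum_{u\in A}d(u,\phi(u))=\max_f\Big(\sum_{A}f-\sum_Bf\Big)\le W,
\end{equation}
where $\phi$ ranges over the bijections $A\to B$. Equality holds for some $A,B$ of size $\lfloor m/2\rfloor$, so $W$ is the transport cost of the worst bisection.


\section{Limits on the Speed of Consensus}\label{sec:lower}

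\begin{thm}\label{thm:lower}
For every $n\ge2$, a quantum-coin protocol achieving coarse consensus has at least $W/4$ steps. A classical-coin protocol achieving it has at least $L/9$ steps.
\end{thm}
\pf
Let $T$ be the number of steps. Take $f$ optimal in \eqref{eq:W}, and let $x$ be the indicator of $\lfloor m/2\rfloor$ nodes with the largest values of $f$. After subtracting a median, $f(u)\ge0$ when $x_u=1$, $f(u)\le0$ when $x_u=0$, and $\sum_u|f(u)|=W$.

The observable $\Gamma=\sum_uf(u)\sigma^{(u)}$ satisfies $\|U_e\Gamma U_e-\Gamma\|\le1$ for all $e$. Therefore $\|\mathcal O\Gamma\mathcal O-\Gamma\|\le1$. Coin unitaries commute with $\Gamma$, so the protocol changes its expectation by at most $T$. On input $\ket x$, the final expectation $p_u$ of $\sigma^{(u)}$ lies in $[\frac14,\frac7{12}]$, because $\frac13\le\lfloor m/2\rfloor/m\le\frac12$. Thus
\[T\ge\sum_uf(u)(x_u-p_u)\ge W/4 .\]

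With a classical coin, let $s(u)$ be the random initial position of the subsystem that ends at $u$. Then $\sum_ud(u,s(u))\le2T$. Fix $u$, let $A_u$ consist of $\lceil m/2\rceil$ nodes farthest from $u$, and put $\mu_u=d(u,A_u)$. Coarse consensus for the indicator of $A_u$ gives $\mathbb P[s(u)\in A_u]\ge\frac5{12}$. It follows that $\sum_u\mu_u\le5T$. Since $\mu_u$ is a median of the $1$-Lipschitz function $d(u,\cdot)$,
\begin{equation}\label{eq:median}
\sum_vd(u,v)\le m\mu_u+W .
\end{equation}
Averaging over $u$ and using $W\le4T$ yields $L\le9T$.
\qed

The classical bound is easily matched.

\begin{prop}\label{prop:classical}
For every $n$, $T_c(G,n)\le4L$.
\end{prop}
\pf
Choose a node $o$ with $\sum_ud(o,u)\le L$. By its cycle decomposition, every permutation is a product of transpositions $(o,u)$ in which each $u$ occurs at most twice. So it is a product of at most $4L$ edge swaps. Let the coin select a uniform permutation.
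\qed


\section{An Optimal Protocol with a Quantum Coin}\label{sec:upper}

In this section, states live on $\Hi^{\otimes m}\otimes\mathcal R$, where $\mathcal R$ is an arbitrary finite-dimensional reference system on which no protocol acts. The letter $C$ denotes constants that depend only on $n$ and may change from line to line.

\subsection{From Transport to Protocols}

For Hermitian $X$, let $\|X\|_G$ be the minimum of $\sum_e\trace\omega_e$ over all representations
\[X=\sum_{e\in E}(U_e\omega_eU_e-\omega_e),\qquad\omega_e\ge0,\]
and let it be infinite if there is none. This functional is subadditive and positively homogeneous. Replacing $\omega_e$ by $U_e\omega_eU_e$ shows that it is even. If $\pi$ is a product of $\ell$ edge swaps, telescoping on the positive and negative parts of $X$ gives
\begin{equation}\label{eq:word}
\|U_\pi XU_\pi^\dag-X\|_G\le\ell\,\|X\|_1 .
\end{equation}
Define the finite number
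\[\kappa(S)=\sup_{\mathcal R,\rho}\|\rho-\Ei_S(\rho)\|_G .\]

The representation in this definition may depend on $\rho$. The next proposition nevertheless produces one exact protocol for all inputs. Its first step is the catalyst construction of \cite{BY,Yolcu}, and its last is oblivious amplitude amplification \cite{BCCKS}.

\begin{prop}\label{prop:protocol}
Every unitary $U\in\Alg$, and also the channel $\Ei_V$, can be implemented exactly by a quantum-coin protocol with $3\lceil18\kappa(V)\rceil$ steps.
\end{prop}
\pf
Put $T=\lceil18\kappa(V)\rceil$. Let $\mathcal B\subseteq\Alg$ be the set of operators $\bra\xi Z\ket\xi$, where $Z$ is a $T$-step circuit and $\xi$ a unit coin vector. Taking direct sums of coins shows that $\mathcal B$ is convex.

{\em One input.} Let $U'\in\Alg$ be unitary, let $\psi\in\Hi^{\otimes m}\otimes\mathcal R$ be a unit vector, and put $\psi'=U'\psi$. The states $\psi\psi^\dag$ and $\psi'\psi'^\dag$ agree on every operator commuting with $\Alg$, so they have the same image under $\Ei_V$. Hence there are $\omega_e\ge0$, of total trace at most $2\kappa(V)$, with
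\begin{equation}\label{eq:balance}
\psi\psi^\dag+\sum_eU_e\omega_eU_e=\psi'\psi'^\dag+\sum_e\omega_e .
\end{equation}
Take $\mathcal K$ large, let $v_e\in\Hi^{\otimes m}\otimes\mathcal R\otimes\mathcal K$ purify $\omega_e$, and put $v=\sum_{e\in E}v_e\otimes\ket e$. Choose orthonormal coin vectors $\xi_1,\dots,\xi_T$ in the idle sector $e=0$.

By \eqref{eq:balance}, the vectors $\psi\otimes\xi_j+\mathcal Ov$ and $\psi'\otimes\xi_j+v$ have the same partial trace over the coin. So a coin unitary $\Lambda_j$ maps the first to the second, and it can be chosen to fix every $\xi_i$ with $i\ne j$. With $\xi=T^{-1/2}\sum_j\xi_j$, the circuit $Z=\Lambda_T\mathcal O\cdots\Lambda_1\mathcal O$ satisfies
\[Z\big(\psi\otimes\xi+v/\sqrt T\big)=\psi'\otimes\xi+v/\sqrt T .\]
The vector $v$ has no idle component. Therefore $A=\bra\xi Z\ket\xi\in\mathcal B$ obeys
\begin{equation}\label{eq:third}
\|A\psi-U'\psi\|\le\|v\|/\sqrt T\le1/3 .
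\end{equation}

{\em All inputs.} Suppose that $U/2\notin\mathcal B$. Separating a point from a convex set in finite dimension, we find $Y\in\Alg$ with $\|Y\|_1=1$ and
\[\operatorname{Re}\trace(YA)\le\operatorname{Re}\trace(YU/2)\le1/2\quad\text{for all }A\in\mathcal B .\]
The polar decomposition in $\Alg$ gives $Y=\rho\,U'^\dag$, with $\rho$ a state and $U'\in\Alg$ unitary. Apply \eqref{eq:third} to a purification $\psi$ of $\rho$. We obtain $A\in\mathcal B$ with $\operatorname{Re}\trace(YA)=\operatorname{Re}\langle U'\psi,A\psi\rangle\ge2/3$, a contradiction.

{\em Amplification.} We now have a circuit with $A=\bra\xi Z\ket\xi=U/2$. Put $R=I-2\ket\xi\bra\xi$. Since $\mathcal O^\dag=\mathcal O$, the product $Z'=-ZRZ^\dag RZ$ is a $3T$-step circuit, and
\[\bra\xi Z'\ket\xi=3A-4AA^\dag A=U .\]
As $U$ is unitary, $Z'$ applies $U$ and returns the coin to $\xi$. For $\Ei_V$, take the direct sum of these circuits over all $U_\pi$, and start from the uniform superposition of their coin states.
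\qed

It remains to prove that $\kappa(V)\le CW$.

\subsection{Transport and Entropy}

Let $H$ be the von Neumann entropy in natural units. For $S\subseteq V$, define the \emph{deficit}
\[\Delta_S(\rho)=H(\Ei_S(\rho))-H(\rho).\]
The two states have the same marginal outside $S$, so $0\le\Delta_S(\rho)\le2|S|\ln n$. Averaging $\rho$ over a subgroup of $\mathrm{Sym}(S)$ does not increase the deficit. For a partition $\Pa$ of $S$, write $\Ei_\Pa=\prod_{B\in\Pa}\Ei_B$. All diameters refer to the distance of $G$.

A state with a small deficit is cheap to symmetrize. The proof adapts Marton's argument \cite{Marton}, whose quantum version for product states is in \cite{DMTL}.

\begin{lemma}\label{lem:marton}
If every block of a partition $\Pa$ of $S$ has diameter at most $D$, then
\[\|\rho-\Ei_\Pa(\rho)\|_G\le3D\sqrt{|S|\,\Delta_S(\rho)} .\]
\end{lemma}
\pf
List $S$ as $u_1,\dots,u_q$. Let $\mathcal F_k$ average over the permutations of $u_1,\dots,u_k$ that preserve each block. Put $\rho_k=\mathcal F_k(\rho)$ and $X_k=\rho_{k-1}-\rho_k$, with $\rho_0=\rho$.

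The map $\mathcal F_k$ is $\mathcal F_{k-1}$ followed by a transposition $(u_i,u_k)$, where $i\le k$ is uniform among the indices with $u_i$ in the block of $u_k$. Since $\mathcal F_{k-1}(X_k)=X_k$ and $\mathcal F_k(X_k)=0$,
\[X_k=\avg_i\big(X_k-U_{(u_i,u_k)}X_kU_{(u_i,u_k)}\big).\]
So $\|X_k\|_G\le2D\|X_k\|_1$ by \eqref{eq:word}. Pinsker's inequality \eqref{eq:pinsker} gives
\[\sum_k\|X_k\|_1^2\le2\big(H(\rho_q)-H(\rho)\big)\le2\Delta_S(\rho).\]
The Cauchy--Schwarz inequality completes the proof.
\qed

For a state that is symmetric within blocks, the deficit is controlled by two-body expectations. Summing over ordered pairs, put
\[J_B=\frac1{|B|^2}\sum_{u\ne v\in B}U_{(u,v)},\qquad J_\Pa=\sum_{B\in\Pa}\frac{|B|}{|S|}J_B .\]

\begin{lemma}\label{lem:deficit}
Let $\Pa$ be a partition of $S$ into $|\Pa|$ blocks, and let $\Ei_\Pa(\rho)=\rho$. Then
\[\eta(\rho,\Pa):=\trace[\rho(J_\Pa-J_S)]+3n|\Pa|/|S|\]
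is nonnegative, and $\Delta_S(\rho)\le C|S|\,\eta(\rho,\Pa)^{1/4}$.
\end{lemma}

The proof uses Schur--Weyl duality and is given in Appendix \ref{app:deficit}.

\subsection{Concentrated Sets of Nodes}

\begin{defin}
A nonempty set $S\subseteq V$ is \emph{$r$-concentrated} if, for all $0<\varepsilon\le\frac12$, any two subsets $A,B\subseteq S$ of size at least $\varepsilon|S|$ satisfy $d(A,B)\le r\log(1/\varepsilon)$.
\end{defin}

Such a set has diameter at most $r\log|S|$. A subset of size $\theta|S|>0$ is $r'$-concentrated with
\begin{equation}\label{eq:inherit}
r'=r\big(1+\log(1/\theta)\big).
\end{equation}
A standard way of extracting an expander, see e.g.~\cite{Kriv}, provides a large concentrated set in every graph.

\begin{lemma}\label{lem:core}
There is a $(24W/m)$-concentrated set $S$ with $|S|>m/2$.
\end{lemma}
\pf
Put $r_0=8W/m$. By \eqref{eq:match}, any two sets of size at least $m/8$ are within distance $r_0$. Let $N(X)$ be the set of nodes within distance $r_0$ of $X$. Choose a largest set $X$, possibly empty, with $|X|\le m/4$ and $|N(X)|\le2|X|$. The set $S=V\setminus N(X)$ has at least $m/2$ nodes, all farther than $r_0$ from $X$. Hence $|X|<m/8$ and $|S|>3m/4$.

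If $\emptyset\ne A\subseteq S$ and $|A|\le m/8$, maximality gives $|N(X\cup A)|>2|X|+2|A|$. Therefore $|N(A)\cap S|>2|A|$. Starting from a set of size at least $\varepsilon|S|$, we thus reach size at least $m/8$ after $j=\lfloor\log(1/\varepsilon)\rfloor$ iterations of $A\mapsto N(A)\cap S$. Any two such starting sets are within distance $(2j+1)r_0\le3r_0\log(1/\varepsilon)$.
\qed

Most of a colored concentrated set can be split into groups of small diameter and identical composition. The proof is in Appendix \ref{app:group}.

\begin{lemma}\label{lem:group}
Let $t\ge2$ be an integer. Let $S$ be $r$-concentrated, with $|S|\ge t^6$, and colored with at most $t$ colors. Then all but at most $3|S|/t$ of its nodes can be partitioned into groups of diameter at most $14r\log t$, such that each color occurs equally often in all groups. If there is only one color, the groups have size $t^2$.
\end{lemma}

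\subsection{Symmetrizing a Concentrated Set}

The central step reduces the deficit in four moves. We symmetrize small cells, use a few \emph{probes} from each cell to estimate its contents, assemble the cells into groups with equal estimated averages, and symmetrize the groups.

Swaps cannot measure a probe in a fixed basis. However, once all probes have been symmetrized together, the state is an exact mixture over the outcomes of a measurement in a common unknown basis, and this suffices. Symmetrizing the probes is a smaller instance of the original problem.

\begin{lemma}\label{lem:stage}
Let $S$ be $r$-concentrated, let $q=|S|$, and let $t\ge32$ be an integer. Write $w(\rho)=\|\rho-\Ei_S(\rho)\|_G$. There is a set $Q\subseteq S$ with $|Q|\le q/t$ such that every state $\rho$ has a finite ensemble of states $(p_y,\rho_y)$ satisfying
\begin{align}
w(\rho)&\le\kappa(Q)+Cr(\log t)^2\sqrt{q\big(\Delta_S(\rho)+q/t\big)}\nonumber\\
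&\qquad+\sum_yp_y\,w(\rho_y),\label{eq:stagecost}\\
\sum_yp_y\,&\Delta_S(\rho_y)\le Cq\,t^{-1/4}.\label{eq:stagegain}
\end{align}
\end{lemma}
\pf
Put $s=(t+1)^{2n^2}$. If $q<2t^2s^6$, then $S$ has diameter at most $Cr\log t$. In that case take $Q=\emptyset$ and the single state $\Ei_S(\rho)$, and apply Lemma \ref{lem:marton}. From now on, $q\ge2t^2s^6$.

{\em Cells and probes.} Lemma \ref{lem:group} with one color gives cells of size $t^2$ and diameter at most $14r\log t$, covering all but at most $3q/t$ nodes. Their number $q'$ satisfies $q/(2t^2)\le q'\le q/t^2$. Choose $t$ probes in each cell, and let $Q$ be the set of all probes.

Let $\rho'$ be obtained from $\rho$ by symmetrizing every cell, and put $\rho''=\Ei_Q(\rho')$. By Lemma \ref{lem:marton},
\begin{equation}\label{eq:c1}
w(\rho)\le Cr\log t\,\sqrt{q\Delta_S(\rho)}+\kappa(Q)+w(\rho'').
\end{equation}

{\em Decomposition.} Let $\tau_1,\dots,\tau_{n^2}$ be a Hermitian basis of operators on $\Hi$, orthonormal for the Hilbert--Schmidt product. Define
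\[\Pi_{a,\pm}=\frac{I\pm\tau_a}{2n^2},\qquad F_{a,\pm}=\pm n^2\tau_a .\]
The $2n^2$ operators $\Pi_z$ are positive and sum to $I$, and $\|F_z\|_2^2=n^4$. For a unitary $g$ on $\Hi$, put $\Pi_z^g=g\Pi_zg^\dag$. The swap equals $\sum_a\tau_a\otimes\tau_a$ and commutes with $g\otimes g$. Hence, for every $g$,
\begin{equation}\label{eq:swap}
\sum_{z,z'}\trace(F_zF_{z'})\,\Pi^g_z\otimes\Pi^g_{z'}=\mathrm{SWAP}.
\end{equation}

For a string $y=(y_u)_{u\in Q}$ of outcomes, define by Haar integration
\[M_y=\int\bigotimes_{u\in Q}\Pi^g_{y_u}\,dg .\]
Let $p_y=\trace(M_y\rho')$ and, when $p_y>0$, let
\[\rho''_y=\Ei_Q\big(M_y^{1/2}\rho'M_y^{1/2}\big)/p_y .\]
The operator $M_y^{1/2}$ commutes with every $g^{\otimes Q}$, so it is a linear combination of permutations of $Q$. It therefore commutes with every operator $X$ fixed by $\Ei_Q$, which gives $p_y\trace(X\rho''_y)=\trace(XM_y\rho')$. Summing over $y$ shows that $\rho''=\sum_yp_y\rho''_y$. Convexity of $w$ and \eqref{eq:mix} now yield
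\begin{align}
w(\rho'')&\le\sum_yp_y\,w(\rho''_y),\label{eq:c2}\\
\sum_yp_y\,\Delta_S(\rho''_y)&\le\Delta_S(\rho)+(q/t)\ln(2n^2).\label{eq:c3}
\end{align}

{\em Regrouping.} Given $y$, color each cell by the histogram of the outcomes on its probes. There are at most $s$ colors. Pick one representative node in each cell. There are $q'\ge s^6$ representatives, and by \eqref{eq:inherit} they form an $r(2+2\log t)$-concentrated set. Lemma \ref{lem:group}, with parameter $s$, arranges all but at most $3q'/s$ cells into groups with identical color counts.

The non-probe nodes of each group form a \emph{large block}. Let $S_y$ be the union of the large blocks, and complete them with singletons to a partition $\Pa_y$ of $S$. The large blocks have a common size, at least $t$, and diameter at most $Cr(\log t)^2$. Counting uncovered nodes, probes and unused cells gives
\begin{equation}\label{eq:count}
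|S\setminus S_y|\le7q/t,\qquad|\Pa_y|\le8q/t .
\end{equation}
Put $\rho_y=\Ei_{\Pa_y}(\rho''_y)$. By Lemma \ref{lem:marton},
\[w(\rho''_y)\le Cr(\log t)^2\sqrt{q\Delta_S(\rho''_y)}+w(\rho_y).\]
Together with \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:c3} and Jensen's inequality, this proves \eqref{eq:stagecost}.

{\em The remaining deficit.} Let $\avg_B$ denote the average over the large blocks of $\Pa_y$, and put $Y_y=\avg_BJ_B-J_{S_y}$. Comparing the coefficients of the swaps gives
\begin{equation}\label{eq:compare}
\|J_{\Pa_y}-J_S-Y_y\|\le5|S\setminus S_y|/q\le35/t .
\end{equation}
The operator $Y_y$ acts outside $Q$ and is fixed by $\Ei_{\Pa_y}$. Therefore
\begin{equation}\label{eq:haar}
\sum_yp_y\trace(\rho_yY_y)=\int\sum_y\trace\Big[\rho'\Big(\bigotimes_{u\in Q}\Pi^g_{y_u}\Big)Y_y\Big]dg .
\end{equation}

Fix $g$. Let $(z_u)$ be the random outcomes of measuring $\{\Pi_z^g\}$ at every node of every cell in the state $\rho'$, and let $y$ be their restriction to $Q$. Write $\bar F_A$ for the mean of $F_{z_u}$ over a set $A$. By \eqref{eq:swap}, we may evaluate the integrand of \eqref{eq:haar} by replacing each $J_A$ in $Y_y$ with $\|\bar F_A\|_2^2-n^4/|A|$ and taking the expectation. The large blocks have equal size, at most $|S_y|$, so the integrand is at most
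\begin{equation}\label{eq:var}
\EE\,\avg_B\|\bar F_B-\bar F_{S_y}\|_2^2 .
\end{equation}

The mean of $F_{z_u}$ over the probes of a group is the same matrix $F_*$ for all groups, because their color counts agree. Replacing $\bar F_{S_y}$ by $F_*$ cannot decrease the variance \eqref{eq:var}. Moreover, $\bar F_B-F_*$ is the average over the cells $b$ of the group of
\[\delta_b=\bar F_{b\setminus Q}-\bar F_{b\cap Q}.\]
At least half of the cells are used. By convexity, \eqref{eq:var} is thus at most $(2/q')\sum_b\EE\|\delta_b\|_2^2$. This sum runs over all cells and no longer involves the grouping.

Since $\rho'$ is symmetric in each cell, the outcomes within a cell are exchangeable. Let $\gamma_b$ be the common value of $\EE\trace(F_{z_u}F_{z_v})$ for distinct $u,v\in b$, so that $|\gamma_b|\le n^4$. The coefficients in $\delta_b$ sum to zero, whence
\[\EE\|\delta_b\|_2^2=(n^4-\gamma_b)\Big(\frac1t+\frac1{t^2-t}\Big)\le\frac{4n^4}t .\]
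So \eqref{eq:haar} is at most $8n^4/t$. With \eqref{eq:count} and \eqref{eq:compare}, this gives $\sum_yp_y\,\eta(\rho_y,\Pa_y)\le C/t$. Lemma \ref{lem:deficit} and Jensen's inequality prove \eqref{eq:stagegain}.
\qed

Conditioning on a measured sample is a familiar device in de Finetti arguments, see e.g.~\cite{BH}. Here it makes the deficit fall as a power of $t$, while the distances grow only as a power of $\log t$. The costs of successive stages are therefore summable.

\begin{prop}\label{prop:conc}
There is a constant $K$, depending only on $n$, such that $\kappa(S)\le Kr|S|$ for every $r$-concentrated set $S$.
\end{prop}
\pf
We use induction on $q=|S|$. Sets with at most one node have $\kappa=0$. Starting from $\rho$, apply Lemma \ref{lem:stage} with $t=2^i$ for $i=5,6,\dots$, each time to every state of the current ensemble.

The probe set $Q_i$ has density $\theta\le2^{-i}$ in $S$. The function $\theta(1+\log(1/\theta))$ increases on $(0,\frac12]$. So \eqref{eq:inherit} and the induction hypothesis give
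\[\sum_{i\ge5}\kappa(Q_i)\le Krq\sum_{i\ge5}(1+i)2^{-i}=\tfrac7{16}Krq .\]
The mean deficit entering stage $i$ is at most $Cq\,2^{-i/4}$. For $i=5$ this follows from $\Delta_S\le2q\ln n$, and afterwards from \eqref{eq:stagegain}. By Lemma \ref{lem:marton} with the single block $S$, the mean of $w$ over the ensemble tends to zero. Summing \eqref{eq:stagecost} and using Jensen's inequality, we obtain
\[w(\rho)\le\tfrac7{16}Krq+Crq\sum_{i\ge5}i^22^{-i/8},\]
where $C$ does not depend on $K$. The choice $K=2C\sum_{i\ge5}i^22^{-i/8}$ closes the induction.
\qed

\subsection{Exact Consensus in Optimal Time}

\begin{thm}\label{thm:main}
For every $n\ge2$ there is a constant $C_n$ such that, on every connected graph $G$,
\[W(G)/4\le T_q(G,n)\le C_nW(G).\]
Moreover, every unitary in $\Alg$, and in particular every permutation of the subsystems, can be implemented exactly by a quantum-coin protocol with at most $C_nW(G)$ steps.
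\end{thm}
\pf
The lower bound is Theorem \ref{thm:lower}. Take $S$ from Lemma \ref{lem:core}, so that $\kappa(S)\le24KW$ by Proposition \ref{prop:conc}. For a permutation $\pi$, put
\[|\pi|=\sup_{\mathcal R,\rho}\|U_\pi\rho U_\pi^\dag-\rho\|_G .\]
This quantity is subadditive under products. It is at most $2\kappa(S)$ when $\pi$ is supported in $S$, because both states then have the same image under $\Ei_S$.

Suppose that $\pi$ is supported in a set $A$ with $|A|=|S|$. Match $A\setminus S$ with $S\setminus A$ as in \eqref{eq:match}, and let $\iota$ exchange the matched nodes. Then $\iota$ is a product of at most $2W$ edge swaps, and $\iota\pi\iota$ is supported in $S$. Hence $|\pi|\le4W+2\kappa(S)$.

Every permutation is a product of two involutions. An involution consists of at most $\lfloor m/2\rfloor\le2\lfloor|S|/2\rfloor$ disjoint transpositions, so it is a product of two permutations that each move at most $|S|$ nodes. Thus $|\pi|\le(16+192K)W$ for all $\pi$. Averaging over $\pi$ gives the same bound for $\kappa(V)$. Proposition \ref{prop:protocol} and $W\ge1$ finish the proof.
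\qed

{\em Remark:} For fixed $n$, coarse consensus on one observable and exact symmetrization of all states cost the same up to constants. This holds for either kind of coin, although the corresponding notions of consensus are different \cite[Theorem 1]{MST}.

\subsection{Size of the Advantage and Examples}

The next statement bounds the advantage on all graphs. The inequality $L=O(W\log m)$ behind it is a known consequence of Bourgain's embedding method \cite{Bourgain,Rab}. We derive it from Lemma \ref{lem:core}.

\begin{cor}\label{cor:ratio}
For every connected $G$ and every $n\ge2$,
\[T_c(G,n)\le800\,T_q(G,n)\log m .\]
\end{cor}
\pf
Let $o$ belong to the set of Lemma \ref{lem:core}. More than half of the nodes lie within distance $24(W/m)\log m$ of $o$, so the median $\mu_o$ is at most this number. By the triangle inequality and \eqref{eq:median},
\[L\le2\sum_ud(o,u)\le50\,W\log m .\]
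Now use $T_c\le4L$ and $W\le4T_q$.
\qed

To evaluate $W$, let $(\nu_e)$ be a positive probability distribution on $E$, and let $\lambda_2$ be the spectral gap of the Laplacian with these edge weights. A $1$-Lipschitz function $f$ with mean $\bar f$ satisfies $\sum_u(f(u)-\bar f)^2\le1/\lambda_2$. Therefore
\begin{equation}\label{eq:spectral}
W\le\sqrt{m/\lambda_2}.
\end{equation}
Random gossip with edge probabilities $\nu_e$ and a fixed swap probability relaxes on the time scale $1/\lambda_2$. Theorem \ref{thm:main} thus gives the square-root dependence on the gap that is familiar from quantum walks \cite{Szegedy}.

\vskip1ex
\noindent\textbf{Example 1: Expanders.} Let $G$ be regular, and let its simple random walk have spectral gap $\gamma$. Uniform weights give $\lambda_2=2\gamma/m$, so $W\le m/\sqrt{2\gamma}$. Bounded degree forces $L=\Omega(m\log m)$. For bounded-degree expanders and fixed $n$, it follows that
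\[T_q=\Theta(m),\qquad T_c=\Theta(m\log m).\]
The order of Corollary \ref{cor:ratio} is therefore attained, already for qubits. A typical permutation moves the subsystems a total distance of order $m\log m$, and yet $O(m)$ superposed swaps implement it exactly.

\vskip1ex
\noindent\textbf{Example 2: Hypercubes.} For $m=2^k$ we have $\gamma=2/k$, so $W\le m\sqrt k/2$. The Hamming weight shows that $W=\Omega(m\sqrt k)$, and $L=mk/2$. For fixed $n$,
\[T_q=\Theta(m\sqrt{\log m}),\qquad T_c=\Theta(m\log m).\]

\vskip1ex
\noindent\textbf{Example 3: Grids and planar graphs.} On a grid of fixed dimension and side $\ell$, a coordinate function gives $W=\Omega(m\ell)$, while $L=O(m\ell)$. For every connected planar graph, Rabinovich \cite{Rab} provides a $1$-Lipschitz $f$ with $\sum_{u,v}|f(u)-f(v)|\ge c\sum_{u,v}d(u,v)$, where $c>0$ is universal. The left side is at most $2mW$, so $L=O(W)$. On both families a quantum coin saves at most a constant factor, whatever $n$ is.

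\vskip1ex
{\em Remark:} The constant in Theorem \ref{thm:main} must depend on $n$. If $n\ge m$, choose orthonormal vectors $\ket v\in\Hi$ indexed by the nodes, and start each node $v$ in the state $\ket v$. The expectation of $\sum_{u,v}d(u,v)(\ket v\bra v)^{(u)}$ is $0$ initially and $L$ after $\Ei_V$, and one step changes it by at most $2$. So $T_q\ge L/2$, and the advantage is bounded.


\section{Conclusions and Research Directions}\label{sec:concl}

For subsystems of fixed dimension, we have determined up to constants the number of swaps needed for consensus on any connected graph, with either kind of coin. A classical schedule has to carry each subsystem over a typical distance. A quantum coin pays only for the transport that one-body observables require. The saving is at most logarithmic, and expanders attain it.

Three questions are left open. Our coin is global, and its unitaries come from an existence argument, so it remains to find a gate-efficient or decentralized protocol with $O(m)$ swaps on expanders. We have not treated the intermediate model in which edges are chosen classically from the outcomes of earlier swap tests. Finally, we do not know the sharp dependence on $n$ between the regime of fixed dimension, where the cost is $\Theta(W)$, and the regime $n\ge m$, where it is $\Theta(L)$.


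\appendix

\subsection{Entropy and Schur--Weyl Duality}\label{app:facts}

We write $h$ for the Shannon entropy in natural units. The following facts are standard \cite{Wilde}. For a bipartite state,
\begin{equation}\label{eq:araki}
|H(\rho_{AB})-H(\rho_B)|\le\ln\dim A .
\end{equation}
For an ensemble,
\begin{equation}\label{eq:mix}
0\le H\Big(\sum_yp_y\rho_y\Big)-\sum_yp_yH(\rho_y)\le h(p).
\end{equation}
If $\mathcal F$ averages over a finite group of unitaries, the relative entropy of $\rho$ with respect to $\mathcal F(\rho)$ equals $H(\mathcal F(\rho))-H(\rho)$. Pinsker's inequality then reads
\begin{equation}\label{eq:pinsker}
\|\rho-\mathcal F(\rho)\|_1^2\le2\big(H(\mathcal F(\rho))-H(\rho)\big).
\end{equation}

Schur--Weyl duality states that $\Hi^{\otimes k}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal M_\lambda$. Here $\lambda=(\lambda_1\ge\dots\ge\lambda_n\ge0)$ runs over the partitions of $k$, and $\mathcal U_\lambda$ and $\mathcal M_\lambda$ are the associated irreducible representations of the unitary group and of the symmetric group. In particular, the commutant of the operators $g^{\otimes k}$ is spanned by the permutations. We also use the following, see \cite{FH,Harrow}.
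\begin{itemize}
\item[(a)] Both $\ln\sum_\lambda\dim\mathcal U_\lambda$ and $|\ln\dim\mathcal M_\lambda-k\,h(\lambda/k)|$ are at most $C\ln(k+1)$.
\item[(b)] The sum of the swaps over all ordered pairs acts on $\mathcal M_\lambda$ as the scalar $\sum_i\lambda_i(\lambda_i-2i+1)$.
\item[(c)] If $\mathcal U_\lambda$ occurs in $\bigotimes_B\mathcal U_{\lambda_B}$, then $\lambda$ is majorized by $\sum_B\lambda_B$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:deficit}}\label{app:deficit}

Put $q=|S|$, $a_B=|B|/q$ and $\eta=\eta(\rho,\Pa)$. The isotypic projectors of the blocks and those of $S$ commute. Measuring them in $\rho$ gives random partitions $\lambda_B$ and $\lambda_S$. Write $p_B=\lambda_B/|B|$ and $p=\lambda_S/q$.

The entries of $p$ are nonincreasing, so (c) and summation by parts give $\langle p,\sum_Ba_Bp_B\rangle\ge\|p\|_2^2$. Consequently
\[\sum_Ba_B\|p_B-p\|_2^2\le\sum_Ba_B\|p_B\|_2^2-\|p\|_2^2 .\]
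By (b), the value of $J_B$ lies between $\|p_B\|_2^2-2n/|B|$ and $\|p_B\|_2^2$, and the same holds for $J_S$ and $p$. Taking expectations,
\begin{equation}\label{eq:eta}
\EE\sum_Ba_B\|p_B-p\|_2^2+\frac{|\Pa|}q\le\eta .
\end{equation}
In particular $\eta\ge0$.

Let $\rho_{\rm out}$ be the marginal of $\rho$ on $\mathcal R$ and the nodes outside $S$. By Schur's lemma, $\rho$ is block diagonal in $(\lambda_B)_B$ and maximally mixed on each factor $\mathcal M_{\lambda_B}$. Hence
\[H(\rho)=H(\tilde\rho)+\EE\sum_B\ln\dim\mathcal M_{\lambda_B},\]
where $\tilde\rho$ is an extension of $\rho_{\rm out}$ by the system $\bigotimes_B\bigoplus_\lambda\mathcal U_\lambda$. From \eqref{eq:araki} and (a),
\[H(\rho)\ge H(\rho_{\rm out})+q\,\EE\sum_Ba_Bh(p_B)-C\sum_B\ln(|B|+1).\]
The state $\Ei_S(\rho)$ has the same outside marginal and the same law of $p$. The same decomposition, with the single block $S$, gives
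\[H(\Ei_S(\rho))\le H(\rho_{\rm out})+q\,\EE\,h(p)+C\ln(q+1).\]
By \eqref{eq:eta} and $\ln(1+x)\le\sqrt x$, the error terms satisfy
\[\ln(q+1)\le\sum_B\ln(|B|+1)\le\sqrt{q|\Pa|}\le q\,\eta^{1/2}.\]
The function $x\ln x$ is H\"older continuous with exponent $1/2$ on $[0,1]$, so $|h(p)-h(p_B)|\le C\|p-p_B\|_2^{1/2}$. Jensen's inequality and \eqref{eq:eta} now give $\Delta_S(\rho)\le Cq(\eta^{1/4}+\eta^{1/2})$. Since $\eta\le2+3n$, the lemma follows.
\qed

\subsection{Proof of Lemma \ref{lem:group}}\label{app:group}

Put $q=|S|$ and $D=7r\log t$. Let $q_c$ be the number of nodes of color $c$, and set
\[a_c=\lfloor t^2q_c/q\rfloor,\qquad\ell=\lfloor(1-1/t)\,q/t^2\rfloor .\]
We choose $\ell$ disjoint groups one after another, each with $a_c$ nodes of color $c$. At any point of this process, a color with $a_c\ge1$ has a set $A_c$ of unused nodes with
\[|A_c|\ge q_c-\ell a_c\ge q_c/t\ge q/t^3 .\]
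Call a node of $S$ \emph{bad} for such a color if fewer than $t^2$ nodes of $A_c$ lie within distance $D$ of it.

Suppose that at least $q/t$ nodes are bad for $c$. Take a set $B$ of $\lfloor q/(2t^5)\rfloor$ of them. Since $q\ge t^6$, we have $|B|\ge q/t^7$. The number of nodes of $A_c$ farther than $D$ from $B$ is at least
\[q/t^3-t^2|B|\ge q/(2t^3)\ge q/t^7 .\]
This contradicts concentration with $\varepsilon=t^{-7}$.

There are at most $t$ colors, so some node is bad for none of them. Within distance $D$ of this node we can choose $a_c\le t^2$ unused nodes of each color $c$. They form the next group, of diameter at most $2D$.

Each group has $\sum_ca_c\ge t^2-t$ nodes, and exactly $t^2$ if there is one color. The groups cover at least
\[\ell(t^2-t)\ge q(1-1/t)^2-t^2\ge q-3q/t\]
nodes.
\qed


\begin{thebibliography}{99}

\bibitem{Boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp. 2508--2530, 2006.

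\bibitem{MST}
L.~Mazzarella, A.~Sarlette, and F.~Ticozzi, ``Consensus for quantum networks: From symmetry to gossip iterations,'' arXiv:1303.4077, 2013.

\bibitem{Jaf}
S.~Jafarizadeh, ``Optimizing the convergence rate of the quantum consensus: A discrete time model,'' arXiv:1510.05178, 2015.

\bibitem{CLR}
P.~Caputo, T.~M. Liggett, and T.~Richthammer, ``Proof of Aldous' spectral gap conjecture,'' \emph{J. Amer. Math. Soc.}, vol.~23, pp. 831--851, 2010.

\bibitem{Shi}
G.~Shi, B.~Li, M.~Johansson, and K.~H. Johansson, ``Finite-time convergent gossiping,'' arXiv:1206.0992.

\bibitem{AH}
O.~Angel and A.~E. Holroyd, ``Perfect shuffling by lazy swaps,'' \emph{Electron. Commun. Probab.}, vol.~23, 2018.

\bibitem{AST}
S.~Apers, A.~Sarlette, and F.~Ticozzi, ``Simulation of quantum walks and fast mixing with classical processes,'' arXiv:1712.01609, 2017.

\bibitem{Bapat}
A.~Bapat, A.~M. Childs, A.~V. Gorshkov, and E.~Schoute, ``Advantages and limitations of quantum routing,'' arXiv:2206.01766, 2022.

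\bibitem{Dev}
D.~Devulapalli, E.~Schoute, A.~Bapat, A.~M. Childs, and A.~V. Gorshkov, ``Quantum routing with teleportation,'' arXiv:2204.04185, 2022.

\bibitem{BY}
A.~Belovs and D.~Yolcu, ``One-way ticket to Las Vegas and the quantum adversary,'' arXiv:2301.02003, 2023.

\bibitem{Yolcu}
D.~Yolcu, ``The adversary bound revisited: From optimal query algorithms to optimal control,'' arXiv:2211.16293, 2022.

\bibitem{ACJW}
R.~Araiza, Y.~Chen, M.~Junge, and P.~Wu, ``Resource-dependent complexity of quantum channels,'' arXiv:2303.11304, 2023.

\bibitem{DMTL}
G.~De~Palma, M.~Marvian, D.~Trevisan, and S.~Lloyd, ``The quantum Wasserstein distance of order 1,'' arXiv:2009.04469, 2020.

\bibitem{BCCKS}
D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari, and R.~D. Somma, ``Exponential improvement in precision for simulating sparse Hamiltonians,'' \emph{Proc. 46th ACM Symp. Theory of Computing}, pp. 283--292, 2014.

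\bibitem{Marton}
K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp. 445--446, 1986.

\bibitem{Kriv}
M.~Krivelevich, ``Expanders -- how to find them, and what to find in them,'' in \emph{Surveys in Combinatorics 2019}. Cambridge University Press, 2019.

\bibitem{BH}
F.~G. S.~L. Brand\~ao and A.~W. Harrow, ``Product-state approximations to quantum states,'' \emph{Commun. Math. Phys.}, vol. 342, pp. 47--80, 2016.

\bibitem{Bourgain}
J.~Bourgain, ``On Lipschitz embedding of finite metric spaces in Hilbert space,'' \emph{Israel J. Math.}, vol.~52, pp. 46--52, 1985.

\bibitem{Rab}
Y.~Rabinovich, ``On average distortion of embedding metrics into the line,'' \emph{Discrete Comput. Geom.}, vol.~39, pp. 720--733, 2008.

\bibitem{Szegedy}
M.~Szegedy, ``Quantum speed-up of Markov chain based algorithms,'' \emph{Proc. 45th IEEE Symp. Foundations of Computer Science}, pp. 32--41, 2004.

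\bibitem{Wilde}
M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed. Cambridge University Press, 2017.

\bibitem{FH}
W.~Fulton and J.~Harris, \emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{Harrow}
A.~W. Harrow, ``Applications of coherent classical communication and the Schur transform to quantum information theory,'' Ph.D. thesis, MIT, 2005, arXiv:quant-ph/0512255.

\end{thebibliography}

\end{document}
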